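# Sharp Worst-Case Step Counts for Greedy Bounding-Focused Discretization of Convex Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many steps greedy bounding-focused discretization can take on a convex semi-infinite program (SIP) with $d$ variables when its max-min subproblems are solved exactly. The method starts from an optimal $K$-point discretization. It then repeatedly adds the $\ell$ points that raise the lower bound the most, provided they raise it by at least $\delta$, where $1\le\ell\le K<d$. For fixed $d$, a normalized objective, and a fixed Slater margin, we show that the worst-case number of such steps is $\Theta(1/\delta)$ if $K+\ell<d$, $\Theta(\delta^{-1/2})$ if $2\ell<d\le K+\ell$, and $\Theta(\log(1/\delta))$ if $d\le2\ell$. All three orders are attained by linear SIPs without ties. For $\delta=0$, we show that $K+\ell\ge d$ forces the bound either to stay at its initial value or to converge linearly, whereas $K+\ell<d$ permits arbitrarily slow convergence. In particular, the `GREEDY` method of Turan, Jäschke, and Kannan with $\delta=0$ can be arbitrarily slow on three-variable linear SIPs for which the Blankenship–Falk bound is exact after two points.

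## 1 Introduction

A semi-infinite program imposes infinitely many constraints on finitely many variables. We study problems of the form

$$v^*:=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le0,\ \ \forall y\in Y,\tag{SIP}$$

with $X\subset\mathbb R^d$ and $Y$ compact and $f,g$ continuous. Write $G(x):=\max_{y\in Y}g(x,y)$. Each finite discretization $S\subset Y$ gives a lower bound

$$v(S):=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le0,\ \ \forall y\in S,\tag{LBP}$$

and $\sup_Sv(S)=v^*$ by compactness.

The Blankenship–Falk (BF) algorithm [2] enlarges $S$ by a most violated constraint at a solution of (LBP). Turan, Jäschke, and Kannan [10] instead select points that maximize the bound. Their algorithm `OPT` reoptimizes all points, `GREEDY` adds the best single point, and `HYBRID` switches from `OPT` to `GREEDY` after $K$ iterations. If the bound would rise by less than $\delta$, they take a BF step instead.

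Their convergence proof [10, Theorem 1] rests on the fact that only $O(1/\delta)$ steps can each gain $\delta$. One might expect this count to be very pessimistic for exact max-min solutions on convex problems, where $d$ points suffice for an exact bound. The following example suggests otherwise.

**Example 1.** Let $x=(a_0,a_1,\beta)\in[0,3]^2\times[-1,1]$, $y=(z,i)\in[0,1]\times\{0,1\}$, and

$$f(x)=a_0+a_1+\tfrac12\beta^2,\qquad g(x,y)=1-(1-z)^4-a_i+(-1)^i\beta z.$$

The BF algorithm finds the solution $(1,1,0)$ after adding two points. After $k$ points, exact `GREEDY` with $\delta=0$ still has a gap of $(1+o(1))/(32k^2)$. See Appendix A.1.

We show that the $O(1/\delta)$ count is sharp for `GREEDY` already on linear SIPs with three variables. We then determine how much lookahead is needed to improve it. On convex SIPs with a fixed Slater margin, adding the best $\lceil d/2\rceil$ points at a time makes the count logarithmic. Every smaller batch size leaves it polynomial, even after an optimal start with $d-1$ points.

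Section 2 describes the method, states the main theorem, and establishes the upper bounds. Section 3 constructs matching instances. Section 4 gives extensions and Section 5 lists open questions. The longer proofs are in the appendix.

**Notation.** Let $[n]:=\{1,\dots,n\}$ and $t^+:=\max\{t,0\}$, and let $\|\cdot\|$ be the Euclidean norm. A *cut* is one constraint of (SIP). We call (SIP) *linear* if $f$ and all $g(\cdot,y)$ are affine. Set

$$P(S,w):=\{x\in X: f(x)\le w,\ g(x,y)\le0\ \ \forall y\in S\}.$$

## 2 Greedy bounding-focused discretization methods

**Assumption 1.** The set $X$ is convex with nonempty interior, and $f$ and all $g(\cdot,y)$ are convex on $\mathbb R^d$. Moreover, $\max_Xf-\min_Xf\le1$, $G(\bar x)\le-1$ for some $\bar x\in X$, and $G\le\kappa$ on $X$, where $\kappa\ge1$.

Given a Slater point, the numerical conditions can be met for some $\kappa$ by scaling $f$ and $g$. We use the two max-min problems

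$$\phi_K:=\max_{|S|\le K}v(S),\qquad \eta(S):=\max_{|T|\le\ell}v(S\cup T)-v(S).\tag{1}$$

We call $T$ a *batch* and $\eta(S)$ the *gain*. Under Assumption 1, $v$ depends continuously on the discretization points, so both maxima are attained. Since $\phi_d=v^*$ (see [9, Theorem 3.2] and [10, Proposition 2]), we assume throughout that

$$1\le\ell\le K<d.$$

Batches that maximize the bound were proposed for integer programs by Coniglio and Tieves [3], who report substantial savings in iterations. Paulus et al. [7] learn to imitate the single-cut rule, and Das et al. [4] solve convex SIPs through $\phi_d$. Turan et al. [10] show that `GREEDY` with $\delta=0$ can stall on a nonconvex instance if ties are broken badly. Jeroslow [5] gives exponential examples for the greatest-improvement simplex rule, and Nesterov [6] presents one for Kelley's most-violated-cut method. Those examples grow with the dimension, and the simplex method keeps only a basis. In our setting the dimension is fixed and every cut is kept. We are not aware of earlier sharp step counts in this setting.

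### 2.1 Outline of the algorithm and main result

> **Algorithm 1** (parameters $K,\ell$ and $\delta\ge0$)
>
> 1. Let $S$ attain $\phi_K$.
> 2. Solve (LBP). Stop if its solution is feasible for (SIP).
> 3. If $\eta(S)\ge\delta$, add an optimal batch to $S$ (*greedy step*). Otherwise add a most violated cut (*fallback step*).
> 4. Return to line 2.

For $\ell=1$, this is `HYBRID` with exact solves from iteration $K$ onward, and $K=\ell=1$ gives `GREEDY`. Remark 1 addresses a minor difference in line 1.

Let $S_k$ be the discretization just before the $k$th greedy step, and put $v_k:=v(S_k)$ and $\eta_k:=\eta(S_k)$. Then $S_k\subset S_{k+1}$ and $v_{k+1}\ge v_k+\eta_k$. Let $N(\delta)$ be the largest number of greedy steps over all runs on all problems satisfying Assumption 1. Fallback steps are not counted.

**Theorem 1.** Fix $1\le\ell\le K<d$ and $\kappa\ge4$. As $\delta\downarrow0$,

$$N(\delta)=\begin{cases}\Theta(\delta^{-1}),&K+\ell<d,\\ \Theta(\delta^{-1/2}),&2\ell<d\le K+\ell,\\ \Theta(\log(1/\delta)),&d\le2\ell.\end{cases}$$

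Each order is attained by linear SIPs, depending on $\delta$, with $X$ a box and $Y=[0,1]$. On these instances, the steps that attain it precede any fallback step, and their batches and the initial discretization are uniquely determined.

*Proof.* The upper bounds are the trivial estimate $N(\delta)\le1/\delta$, Corollary 4, and Theorem 5. The lower bounds are Theorem 8 and Propositions 9 and 10. ∎

For instance, the choice $K=3$, $\ell=1$ used for `HYBRID` in [10] gives order $\delta^{-1/2}$ for $d=4$ and order $\delta^{-1}$ for $d\ge5$.

### 2.2 Convergence guarantees

Both nontrivial upper bounds rest on the next lemma. Informally, a sublevel set that no $r$ cuts can eliminate must be large in several independent directions. The maximum-volume selection in the proof is a standard device (cf. [1]).

**Lemma 2.** Suppose Assumption 1 holds, and let $x_S$ solve (LBP). There is a linear map $p:\mathbb R^d\to\mathbb R^m$, $m\le d$, with the following properties.

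(a) $\|p(x-x')\|\le3\kappa$ for $x,x'\in X$, and $\|p(x-x')\|\le2h$ for $x,x'\in P(S,v(S)+h)$.

(b) Let $U\subset Y$ be finite and $D>0$. Suppose $v(U\cup T)\le v(S)-D$ for all $T\subset S$ with $|T|\le r$. Then there are $u_0,\dots,u_r\in P(U,v(S)-D)$ such that each $p(u_\alpha-x_S)$ has distance at least $D/d$ from the span of the other $r$.

*Proof.* The KKT conditions and Carathéodory's theorem give $m\le d$ active points $y_i\in S$, multipliers $\lambda_i>0$, and subgradients $s_0\in\partial f(x_S)$, $s_i\in\partial_xg(x_S,y_i)$ such that $\langle s_0+\sum_i\lambda_is_i,x-x_S\rangle\ge0$ on $X$. Set $p_i(\xi):=-\lambda_i\langle s_i,\xi\rangle$. For $x\in X$,

$$p_i(x-x_S)\ge-\lambda_ig(x,y_i),\qquad\sum_ip_i(x-x_S)\le f(x)-v(S).\tag{2}$$

Taking $x=\bar x$ gives $\sum_i\lambda_i\le1$. Hence, on $X$, the vector $p(x-x_S)+\kappa\lambda$ is nonnegative with sum at most $2\kappa$. On $P(S,v(S)+h)$, the vector $p(x-x_S)$ is nonnegative with sum at most $h$. Two nonnegative vectors with sums at most $h$ are within distance $\sqrt2\,h$, which proves (a).

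For (b), let $Z:=\{p(u-x_S):u\in P(U,v(S)-D)\}$. Let $W\subset\mathbb R^m$ be a subspace of dimension at most $r$, and consider the linear program

$$\min\Big\{\sum_i\mu_i:\ \mu\ge0,\ \ \mu-\mathbf 1\perp W\Big\}.$$

It has a basic optimal solution $\mu$ with at most $r$ nonzero entries. Its value $\sigma$ is at most $m$ because $\mathbf 1$ is feasible. Thus $\|\mu-\mathbf 1\|^2\le\sigma^2-2\sigma+m\le m^2$.

Let $u$ solve (LBP) for $U\cup\{y_i:\mu_i>0\}$, and put $z:=p(u-x_S)\in Z$. By (2), $\langle\mu,z\rangle\ge0$ and $\langle\mathbf 1,z\rangle\le-D$. Therefore $\operatorname{dist}(z,W)\ge D/d$.

In particular, $Z$ contains $r+1$ independent vectors. Choose $r+1$ vectors in the compact set $Z$ that span a parallelepiped of maximum volume. Each is a farthest point of $Z$ from the span of the others, which proves (b). ∎

The first consequence is that any progress beyond $\phi_K$ forces further progress.

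**Theorem 3.** Suppose Assumption 1 holds and $K+\ell\ge d$. With $M:=6\kappa d^4$, every finite $S\subset Y$ satisfies

$$\big(v(S)-\phi_K\big)\big(v^*-v(S)-\eta(S)\big)\le M\,\eta(S).\tag{3}$$

*Proof.* Write $\eta=\eta(S)$. We may assume $\gamma:=v(S)-\phi_K>0$. It suffices to show $\gamma D\le M\eta$ for every finite $S'$ with $D:=v(S')-v(S)-\eta>0$.

Let $p,p'$ be the maps of Lemma 2 for $S,S'$. Part (b) for $S$, with $U=\emptyset$ and $r=K$, gives $u_0,\dots,u_K\in X$. Part (b) for $S'$, with $U=S$ and $r=\ell$, gives $u'_0,\dots,u'_\ell\in P(S,v(S)+\eta)$. Since $K+1+\ell>d$, there is $(s,t)\ne0$ with

$$\xi:=\sum_{\alpha=0}^Ks_\alpha(u_\alpha-x_S)=\sum_{\alpha=1}^{\ell}t_\alpha(u'_\alpha-u'_0).$$

Applying parts (a) and (b) to these two representations yields

$$\frac\gamma d\|s\|_\infty\le\|p(\xi)\|\le2\ell\eta\|t\|_\infty,\qquad\frac Dd\|t\|_\infty\le\|p'(\xi)\|\le3\kappa(K+1)\|s\|_\infty.$$

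Hence both $s$ and $t$ are nonzero. Multiplying the inequalities gives $\gamma D\le6\kappa d^2\ell(K+1)\eta\le M\eta$. ∎

**Corollary 4.** Suppose Assumption 1 holds and $K+\ell\ge d$.

(a) If $\delta>0$, then $N(\delta)\le3+7d^2\sqrt{\kappa/\delta}$.

(b) If $\delta=0$ and $v_j>\phi_K$ for some $j$, then for all $k\ge j$,

$$v^*-v_{k+1}\le\frac{v^*-v_k}{1+(v_j-\phi_K)/M}.$$

*Proof.* Part (b) is a rearrangement of (3). For (a), let $\Gamma:=v^*-\phi_K>0$. Suppose $n$ greedy steps end at or below the midpoint $\phi_K+\Gamma/2$. By (3), the $k$th of them gains at least $(k-1)\delta\Gamma/(2M)$. Their total gain is at most $\Gamma/2$, so $n\le1+\sqrt{2M/\delta}$.

Counting backward from the last greedy step gives the same bound for steps that start at or above the midpoint. At most one step crosses the midpoint. ∎

When $2\ell\ge d$, we can compare every later discretization with every earlier one, and the sublevel sets must shrink geometrically.

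**Theorem 5.** Suppose Assumption 1 holds and $\nu:=2\ell+1-d\ge1$. For $0<\delta\le1$,

$$N(\delta)\le75\,d\,(12d)^{2d/\nu}\log_2(2\kappa/\delta).$$

The proof is in Appendix A.2. The coefficient is polynomial in $d$ when $\ell/d$ is bounded below by a constant greater than $1/2$.

## 3 Worst-case instances

### 3.1 Outline of the construction

A *core* is the problem of minimizing an affine function over a box in $\mathbb R^n$ subject to a family of affine cuts, such that:

- the family is finite, or is a finite union of convergent sequences together with their limits;
- all cut functions are less than $4$ on the box and at most $-1$ at a common point of it;
- the objective varies by at most $\omega>0$ on the box.

The next lemma, proved in Appendix A.3, turns a core into an SIP.

**Lemma 6.** Let $K=K'+e$ and $n+e\le d$, with $e\ge0$. Suppose a core has a unique optimal discretization with at most $K'$ cuts, followed by a sequence of unique optimal batches, all of full size. Then there is a linear SIP in $d$ variables, with $X$ a box and $Y=[0,1]$, that satisfies Assumption 1 with $\kappa=4$ and has the following properties.

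(a) Its unique optimal $K$-point discretization consists of those $K'$ cuts and $e$ auxiliary cuts.

(b) It has the same sequence of unique optimal batches, with gains and gaps divided by $(2e+1)\omega$.

(c) The BF algorithm first adds the auxiliary cuts and then runs as on the core.

Our main core consists of $q:=\ell+1$ lines with constant sum, each required to lie above a concave curve at its own set of points. A batch can serve only $\ell$ of the lines, and the remaining line limits the gain. The mechanism resembles the zigzagging of coordinate ascent (cf. [8]).

Let $c(z):=z-z^2/8$. On $[-1,1]$ it is strictly concave, with slopes in $[3/4,5/4]$ and values in $[-9/8,7/8]$. Choose *base points* $b_0=0$ and $b_1,\dots,b_\ell\in[-1,0)$, and a sequence $0=z_0<z_1<\cdots$ in $[0,1]$. For $i=0,\dots,\ell$, *block* $i$ is

$$Z_i:=\{b_i\}\cup\{z_n:n\equiv i\pmod q\}.$$

If the sequence is infinite, we also put its limit and the point $1$ in every block.

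The $2\ell+1$ variables are $a_0,\dots,a_\ell$ and $\beta_1,\dots,\beta_\ell$. Put $\beta_0:=-\sum_{i\ge1}\beta_i$ and $L_i(z):=a_i+\beta_i(z-b_i)$, so that $\sum_iL_i(z)$ does not depend on $z$. For $R\ge3q$ and $A:=4qR$, the core is

$$\min\ \sum_{i=0}^\ell L_i(0)\quad\text{s.t.}\quad\tfrac2A\big(c(z)-L_i(z)\big)\le0,\quad\forall z\in Z_i,\ \ i=0,\dots,\ell,\tag{4}$$

over $|a_i|\le A$ and $|\beta_1|,\dots,|\beta_\ell|\le R$. The cut functions are less than $4$ on this box and at most $-1$ at $a_i=A$, $\beta=0$. We may take $\omega=10q^2R$.

Let $S(i)\subset Z_i$ be the points that a discretization $S$ selects in block $i$, and suppose none of these sets is empty. Let $\hat c_i$ be the piecewise linear interpolant of $c$ on $S(i)$. For fixed $\beta$, the least value of $a_i$ allowed by the cuts has absolute value at most $2+2\ell R\le A$. The minimax theorem therefore gives

$$
\begin{aligned}
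v(S)&=\min_\beta\sum_i\max_{z\in S(i)}\big(c(z)-\beta_iz\big)\\
&=\max_{t_i\in\operatorname{conv}S(i)}\Big\{\sum_i\hat c_i(t_i)-R\sum_{i\ge1}|t_i-t_0|\Big\}.
\end{aligned}\tag{5}
$$

Let $c_i\ge\hat c_i$ be the interpolant of $c$ on $Z_i\cup\{1\}$, and put $\Psi:=\sum_ic_i$ on $[0,1]$. The slopes of $\Psi$ lie in $[1,R/2]$.

For $t$ feasible in (5), let $\underline t$ and $\overline t$ be its smallest and largest entries. Then $\overline t\ge t_0\ge0$, and

$$\sum_ic_i(t_i)\le\Psi(\overline t)\le\Psi(\underline t^+)+\tfrac R2(\overline t-\underline t).$$

The penalty in (5) is at least $R(\overline t-\underline t)$. Hence the objective of (5) at $t$ is at most

$$\Psi(\underline t^+)-\tfrac R2(\overline t-\underline t)-\sum_i(c_i-\hat c_i)(t_i).\tag{6}$$

Let $S^n$ consist of the $q$ base cuts and the cuts at $z_1,\dots,z_n$.

**Lemma 7.** If $n\ge0$ and $z_{n+\ell}$ exists, then the unique optimal batch for $S^n$ consists of the cuts at $z_{n+1},\dots,z_{n+\ell}$. Moreover, $v(S^{n+\ell})=\Psi(z_n)$.

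*Proof.* Taking all $t_i=z_n$ in (5) gives $v(S^{n+\ell})\ge\Psi(z_n)$. Any batch $T$ leaves some block untouched, which forces $\underline t\le z_n$. By (6), $v(S^n\cup T)\le\Psi(z_n)$.

Equality requires $t_i=z_n$ and $\hat c_i(z_n)=c_i(z_n)$ for every $i$. For each of the $\ell$ blocks not containing $z_n$, strict concavity then requires that its first point to the right of $z_n$ be selected. These points are $z_{n+1},\dots,z_{n+\ell}$. ∎

### 3.2 Lower bounds on the number of steps

Lemma 7 places no restriction on the spacing of the $z_n$. This gives the following result, which also shows that the condition $K+\ell\ge d$ in Corollary 4 cannot be weakened.

**Theorem 8.** Suppose $K+\ell<d$. Each behavior below occurs on a linear SIP that satisfies Assumption 1 with $\kappa=4$, has a box $X$ and $Y=[0,1]$, and on which the BF bound is exact after $K+1$ points. The initial discretization and the batches described are unique.

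(a) For small $\delta>0$, Algorithm 1 begins with $\Omega(1/\delta)$ greedy steps, after which the gap still exceeds a positive constant depending only on $d$.

(b) For $\delta=0$ and any prescribed sequence $r_k\to0$, the bounds increase strictly to $v^*$, but $v^*-v_k\ge r_k$ for all large $k$.

(c) For $\delta=0$, the bounds increase strictly to a limit below $v^*$.

*Proof.* Use (4) with an infinite sequence $(z_n)$, $R=3q$, and $b_1=\dots=b_\ell=-1$. Raise the lower bound on $a_i$ to $c(b_i)$, so that the box itself enforces $S^0$.

By Lemma 7, the optimal $\ell$-point discretization produces $S^\ell$, and successive batches produce $S^{2\ell},S^{3\ell},\dots$. The optimal value of the core is $\Psi(1)=7q/8$: the $q$ cuts at $z=1$ imply this bound, and $L_i\equiv7/8$ attains it.

Apply Lemma 6 with $K'=\ell$ and $e=K-\ell$. This uses $K+\ell+1\le d$ variables. With $C:=(2e+1)\omega$, we obtain

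$$v^*-v_{k+1}=\frac{\Psi(1)-\Psi(z_{k\ell})}C\ge\frac{1-z_{k\ell}}C,\qquad\eta_k\ge\frac{z_{k\ell}-z_{(k-1)\ell}}C,$$

as long as no fallback step has occurred. For (a), take $z_n=n/(2J)$ for $n\le J:=\lfloor1/(2C\delta)\rfloor$. For (b), let $z_n\uparrow1$ slowly enough. For (c), let $z_n\uparrow1/2$.

It remains to run BF on the core. Suppose it has so far added only cuts at $z=1$, and fewer than $q$ of them. By (6), its iterate satisfies $\sum_iL_i(1)\le\Psi(0)\le0$. Thus $c(1)-L_i(1)\ge7/8$ for some $i$.

In a block with $\beta_i\ge3/4$, every cut satisfies

$$c(z)-L_i(z)\le c(z)-c(b_i)-\tfrac34(z-b_i)\le\tfrac12.$$

In a block with $\beta_i<3/4$, the violation increases strictly with $z$. So BF adds another cut at $z=1$. By Lemma 6(c), its bound is exact after $e+q=K+1$ points. ∎

When $K+\ell\ge d$, the initial discretization can serve every block of (4). A large $R$ nevertheless forces it to select points at the start of the sequence. Normalizing the objective then shrinks the gains, which accounts for the square root in the next result.

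**Proposition 9.** If $2\ell<d\le K+\ell$ and $\kappa\ge4$, then $N(\delta)=\Omega(\delta^{-1/2})$, with instances as described in Theorem 1.

**Proposition 10.** If $1\le\ell\le K<d$ and $\kappa\ge4$, then $N(\delta)=\Omega(\log(1/\delta))$, with instances as described in Theorem 1.

The proofs are in Appendices A.4 and A.5.

**Remark 1.** In [10], the optimal $K$-point discretization must itself pass the sufficient-increase test. If it fails, the current bound exceeds $\phi_K-\delta$, which changes our upper bounds by at most one step. In each of our three constructions with $\ell=1$, the best $K'$ core cuts beat the best $K'-1$ by at least $1/5$ before normalization. The test is therefore passed after adjusting constants. So the orders in Theorem 1 also hold for exact `GREEDY` and `HYBRID` as defined in [10], with zero feasibility tolerance.

## 4 Generalizations

**Strongly convex objectives.** Suppose Assumption 1 holds, $f$ is $\mu$-strongly convex, and every $g(\cdot,y)$ is $L$-Lipschitz on $X$. Let $\Delta:=v^*-v(S)>0$. Moving from $x_S$ toward $\bar x$ by the fraction $G(x_S)/(1+G(x_S))$ gives a feasible point, so $G(x_S)\ge\Delta$. A most violated cut thus moves the minimizer by at least $\Delta/L$, and $\eta(S)\ge\mu\Delta^2/(2L^2)$.

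If $2\ell\ge d$, we can apply Theorem 5 with threshold $\mu\varepsilon^2/(2L^2)$. It shows that Algorithm 1 with $\delta=0$ reaches gap $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations in total, for fixed $d,\kappa,\mu,L$.

**Additional cuts.** The proofs in Section 2.2 remain valid if arbitrary cuts are inserted between greedy steps. Our lower bounds do not extend in this way. In particular, they do not cover `2GREEDY` [10], which adds the BF point at every iteration.

**Nonconvex SIPs.** Compose $f$ and $g$ from Theorem 8 with a continuous surjection $[0,1]\to X$. No value $v(S)$ changes. Hence, for merely continuous data, all three behaviors in that theorem occur with one decision variable, for every $K$ and $\ell$.

## 5 Future work

Three questions remain open. First, we do not know whether the coefficient in Theorem 5 can be made polynomial in $d$ at the threshold $\ell=\lceil d/2\rceil$. Second, Theorem 1 counts greedy steps only, and their interaction with fallback steps is not determined. Finally, Example 1 shows that polynomial data can cause sublinear convergence. It would be useful to know which rates are possible for data of a given degree.

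## Appendix A: Proofs

### A.1 Proof of the claims in Example 1

The BF algorithm starts at $x=0$ and adds a cut at $z=1$, say with $i=1$. Its next iterate is $(0,0,1)$, where the most violated cut is $(z,i)=(1,0)$. The third iterate is the feasible point $(1,1,0)$, so $v^*=2$.

In this proof, let $c(z):=1-(1-z)^4$. The bounds $a_i\ge0$ act as cuts at $z=0$, which we include in $S(i)$. As in (5),

$$v(S)=\max_{t_i\in\operatorname{conv}S(i)}\big\{\hat c_0(t_0)+\hat c_1(t_1)-\tfrac12(t_0-t_1)^2\big\}.$$

The function $E(t):=c(t)+\max_{s\in[0,1]}\{c(s)-\tfrac12(s-t)^2\}$ increases strictly on $[0,1]$. For $t<1$, the inner maximizer is the unique $s=\pi(t)\in(t,1)$ with $s-t=4(1-s)^3$. Define the proximal point sequence $\zeta_0=0$, $\zeta_{k+1}=\pi(\zeta_k)$.

Suppose the largest selected point is $\zeta_k$. One new cut leaves one of the sets $S(i)$ unchanged, so the new bound is at most $E(\zeta_k)$. By strict concavity, equality holds exactly when the unchanged set contains $\zeta_k$ and $\zeta_{k+1}$ is added to the other. Thus the $k$th cut is at $\zeta_k$.

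The numbers $r_k:=1-\zeta_k$ satisfy $r_{k-1}=r_k+4r_k^3$. Hence $r_k\to0$ and $r_k^{-2}-r_{k-1}^{-2}\to8$, so $r_k^2\sim1/(8k)$. The gap after $k$ cuts is $r_{k-1}^4+r_k^4+8r_k^6\sim1/(32k^2)$. ∎

### A.2 Proof of Theorem 5

Consider a run with $n\ge1$ greedy steps. Let $x_k$ solve (LBP) for $S_k$, and put $P_k:=P(S_k,v_k+\eta_k)$. Define

$$V(P):=\max\{|\det(e_1,\dots,e_d)|:e_i\in P-P\},\qquad\Phi_k:=\big(V(P_k)\,\eta_k^{-(d+1)/2}\big)^{1/\nu}.$$

Write $Q:=\log_2(2\kappa/\delta)$ and $B:=(12d)^{d/\nu}$.

**Range of the potential.** The set $F:=\bar x+(X-\bar x)/(1+\kappa)$ is feasible for (SIP), and $x_k+\eta_k(F-x_k)\subset P_k\subset X$. Since $\delta\le\eta_k\le1$,

$$(\delta/2\kappa)^dV(X)\le\Phi_k^\nu\le\delta^{-d}V(X).$$

Consequently,

$$\log_2(\Phi_k/\Phi_j)\le2dQ\qquad\text{for all }j,k\in[n].\tag{7}$$

**Decrease of the potential.** Let $k<j$, and suppose $D:=v_j-v_k-\eta_k\ge\max\{\eta_k,\eta_j\}$. We claim that

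$$\Phi_k/\Phi_j\ge\frac D{B\sqrt{\eta_k\eta_j}}.\tag{8}$$

Both $P_k$ and $P_j$ lie in $P(S_k,v_k+3D)$. By convexity, this set lies in $x_k+\rho(P_k-x_k)$, where $\rho:=3D/\eta_k$. Hence any difference of two points of $P_k\cup P_j$ lies in $\rho(P_k-P_k)$.

Apply Lemma 2 to $S_j$ with $U=S_k$ and $r=\ell$. This gives $u_0,\dots,u_\ell\in P_k$ such that the vectors $w_\alpha:=u_\alpha-x_j$ satisfy

$$\|p(w_0)\wedge\dots\wedge p(w_\ell)\|\ge(D/d)^{\ell+1}.$$

Let $e_1,\dots,e_d\in P_j-P_j$ attain $V(P_j)>0$, and write $w_\alpha=\sum_iC_{i\alpha}e_i$. For $\sigma\subset[d]$ with $|\sigma|=\ell+1$, let $C_\sigma$ be the submatrix with rows $\sigma$. Then

$$|\det C_\sigma|\,V(P_j)=\big|\det\big(w_0,\dots,w_\ell,(e_i)_{i\notin\sigma}\big)\big|\le\rho^{d-\ell}V(P_k).$$

To see the inequality, subtract $w_0$ from $w_1,\dots,w_\ell$. These $\ell$ columns then lie in $P_k-P_k$, and the other $d-\ell$ columns lie in $\rho(P_k-P_k)$.

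We have $\bigwedge_\alpha p(w_\alpha)=\sum_\sigma\det C_\sigma\bigwedge_{i\in\sigma}p(e_i)$, and $\|p(e_i)\|\le2\eta_j$ by Lemma 2(a). Therefore

$$(D/d)^{\ell+1}V(P_j)\le2^d(2\eta_j)^{\ell+1}(3D/\eta_k)^{d-\ell}V(P_k).$$

It follows that $V(P_j)/V(P_k)\le(12d)^d\,\eta_j^{\ell+1}\eta_k^{\ell-d}D^{-\nu}$, which is equivalent to (8).

**Counting the steps.** Let $\Lambda:=\lceil2B^2\rceil$. Call $k\in[n]$ *low* if $\eta_i\ge\eta_k/2$ for all $i\in[n]$ with $|i-k|\le\Lambda$. An index of smallest gain is low. Choose a maximal set $I$ of low indices with pairwise distances greater than $\Lambda$. Every low index is then within $\Lambda$ of $I$.

Start at any $i\notin I$. While the current index is farther than $\Lambda$ from $I$, it is not low, so we can move by at most $\Lambda$ to an index with less than half its gain. No such move crosses a member of $I$.

Suppose the walk stops after $s$ moves. It is then within $\Lambda$ of some $k\in I$ that is the predecessor or successor of $i$ in $I$. Since $k$ is low, $\eta_k\le2^{1-s}\eta_i$. Thus

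$$|i-k|\le\Lambda(s+1)\le\Lambda\big(2+\log_2(\eta_i/\eta_k)\big).\tag{9}$$

Let $k<j$ be consecutive members of $I$. At least $\Lambda$ indices lie strictly between them, and both are low. Hence

$$D:=v_j-v_k-\eta_k\ge\sum_{k<i<j}\eta_i\ge B^2\max\{\eta_k,\eta_j\}.$$

Put $H:=D/\min\{\eta_k,\eta_j\}\ge4$. By (8), $\Phi_k/\Phi_j\ge\sqrt H$. Every intermediate index $i$ has $\eta_i\le D$, so by (9) it lies within $2\Lambda\log_2H$ of $k$ or $j$. Therefore

$$j-k\le5\Lambda\log_2H\le10\Lambda\log_2(\Phi_k/\Phi_j).$$

Summing and using (7) gives $\max I-\min I\le20d\Lambda Q$. By (9), at most $2\Lambda Q$ indices precede $\min I$, and at most $2\Lambda Q$ follow $\max I$. Hence $n\le25d\Lambda Q\le75dB^2Q$. ∎

### A.3 Proof of Lemma 6

Add variables $w\in[0,1]^{d-n}$ and auxiliary cuts $4-5w_j\le0$ for $j\in[e]$. Replace the core objective $f$ by

$$\Big(f+2\omega\sum_{j\in[e]}w_j\Big)\Big/\big((2e+1)\omega\big).$$

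Before this division, each auxiliary cut raises the bound by $8\omega/5$, while all core cuts together raise it by at most $\omega$. So an optimal $K$-point discretization contains every auxiliary cut, and the remaining choices are those of the core. At a solution of (LBP), a missing auxiliary cut has violation $4$, which exceeds that of any core cut. This proves (a)–(c) for the enlarged family of cuts.

It remains to pass to $Y=[0,1]$. Index the family by a compact set $Y_0\subset[0,1]$ containing $0$ and $1$, so that $g$ is continuous on $X\times Y_0$. On each complementary interval $(y',y'')$, write $y=(1-\tau)y'+\tau y''$ and set

$$g(x,y):=(1-\tau)g(x,y')+\tau g(x,y'')-\min\{\tau,1-\tau\}\Big(y''-y'+\max_X|g(\cdot,y')-g(\cdot,y'')|\Big).$$

This extension is affine in $x$. It is continuous because the subtracted term tends to zero with the length of the interval. On $X$, each new cut function is strictly smaller than that of a nearest endpoint. Thus $G$ is unchanged on $X$, and BF never selects a point outside $Y_0$.

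Let $T\subset Y_0$ be one of the unique optimal choices, added to a set $S$, and let $T'\subset[0,1]$ be an optimal choice for the extended problem. Rounding $T'$ to nearest endpoints cannot lower the bound, so it maps $T'$ bijectively onto $T$.

Suppose $y\in T'\setminus Y_0$ rounds to $y'$. Let $x$ and $x'$ solve (LBP) for $S\cup T$ and $S\cup(T\setminus\{y'\})$, respectively. Uniqueness gives $f(x')<f(x)$, and $g(x,y)<0$. A small move from $x$ toward $x'$ is then feasible for $S\cup T'$ and has objective below $v(S\cup T)$. This contradicts the optimality of $T'$, so $T'=T$. ∎

### A.4 Proof of Proposition 9

Let $s:=K+\ell-d\in\{0,\dots,\ell-1\}$, and let $J\ge q$ be an integer. Use (4) with $R=6qJ$ and the finite sequence $z_n=n/J$, $0\le n\le J$. Take

$$b_i=-1\quad(1\le i\le s),\qquad b_i=-1/R\quad(s<i\le\ell).$$

We claim that $S^s$ is the unique optimal discretization with at most $K':=q+s$ cuts. In (5), taking $t_i=0$ for $i\le s$ and $t_i=b_i$ for $i>s$ gives $v(S^s)>-3q$. Any optimal $S$ therefore has two properties.

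1. No $S(i)$ is empty. Otherwise the point with $\beta=0$, $a_i=-A$, and all other $a_j=1$ gives $v(S)\le q-A<-3q-1$.
2. Any two of the intervals $\operatorname{conv}S(i)$ are at distance less than $1/J$. Otherwise (5) gives $v(S)\le q-R/J=-5q$.

By property 1, at least $q-s\ge2$ of the sets $S(i)$ are singletons. By property 2, none of them is $\{-1\}$, because $S(0)\subset[0,1]$. None is $\{z_n\}$ with $n\ge1$ either, since any other singleton would be at distance at least $1/J$ from it.

The only remaining candidates are the base points of the $q-s$ blocks $0,s+1,\dots,\ell$. So these blocks select exactly their base points, and each of the blocks $1,\dots,s$ selects exactly two points.

Now $t_0=0$ in (5). By property 2, each block $i\in[s]$ must select its base point. It then contributes $\max_t\{\hat c_i(t)-R|t|\}=\hat c_i(0)$. By strict concavity, this is uniquely maximized when its second point is $z_i$. The claim follows.

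By Lemma 7, the next $\lfloor(J-s)/\ell\rfloor$ batches are unique. Estimate (6) gives $v(S^s)\le\Psi(0)-1/2$, so the first batch gains at least $1/2$. Each later batch gains at least $1/J$.

Apply Lemma 6 with $e=d-2\ell-1$, noting that $K'+e=K$. Since $\omega=60q^3J$, the normalized gains are $\Omega(J^{-2})$. Choosing $J$ as a sufficiently small multiple of $\delta^{-1/2}$ completes the proof. ∎

### A.5 Proof of Proposition 10

Let $q=\ell+1$ and $J\ge q$, and define

$$\theta:=\frac{\sum_{j=0}^\ell j4^{-j}}{\sum_{j=0}^\ell4^{-j}}\in\big[\tfrac15,\tfrac13\big),\qquad h_n(t):=4^{-n}(n-t),\qquad\omega:=2\ell\,4^J.$$

We use a core with the $\ell+1$ variables $t\in[0,\omega]$, $a_0\in[-\theta,1]$, and $a_1,\dots,a_{\ell-1}\in[-1,1]$. Put $a_\ell:=-\sum_{i<\ell}a_i$. The objective is $t$, and cut $n\in[J]$ requires $a_{n\bmod q}\ge h_n(t)$. Its cut function is

$$\tfrac2\omega\big(n-t-4^na_{n\bmod q}\big).$$

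This is at most $2$ on the box and at most $-1$ at $t=\omega$, $a=0$.

Given a discretization, let $m_i(t)$ be the largest explicit lower bound that its cuts and the box place on $a_i$, or $-\infty$ if there is none. These bounds never exceed $1$. So a value $t\in[0,\omega]$ is attainable exactly when $\sum_im_i(t)\le0$.

Suppose the current cuts are $1,\dots,n$, where $0\le n\le J-\ell$, and let $t^*:=n+\theta$. At $t^*$, the largest current lower bound is $h_n(t^*)=-4^{-n}\theta$, and it applies to $a_{n\bmod q}$. For $j>n$, the values $h_j(t^*)$ are positive and strictly decreasing in $j$, since consecutive ratios are at most $5/8$.

Any batch $T$ leaves some $a_i$ without a new cut. After adding $T$, we therefore have

$$\sum_im_i(t^*)\le h_n(t^*)+\sum_{j\in T}h_j(t^*)^+\le\sum_{j=n}^{n+\ell}h_j(t^*)=0,$$

where the last equality is the definition of $\theta$. Equality holds throughout exactly for $T=\{n+1,\dots,n+\ell\}$. For this batch, $\sum_im_i(t)>0$ whenever $t<t^*$, so the bound is $t^*$. For every other batch, some $t<t^*$ is attainable by continuity.

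Thus the optimal $\ell$-point discretization is unique, and it is followed by $\lfloor J/\ell\rfloor-1$ unique batches, each with gain $\ell$. Apply Lemma 6 with $K'=\ell$ and $e=K-\ell$, which uses $K+1\le d$ variables. The normalized gains are $\Omega(4^{-J})$, so we may take $J=\Theta(\log(1/\delta))$. ∎
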